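# Horizon-Free Local SGD: The Stagewise Communication Period Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGD trains a model on $N$ clients and averages their iterates only occasionally. For smooth strongly convex objectives with condition number $\kappa$ and identically distributed data, STL-SGD (Shen et al. 2021) reaches the optimal error $O(\frac1{NT})$ in $T$ iterations with $O(\kappa N\log T)$ communication rounds. Its schedule does not depend on $T$. Later work removed the logarithm by tuning the communication periods to $T$. We prove that knowledge of $T$ is necessary for this improvement. On one fixed two-dimensional problem with Gaussian noise, Local SGD obeys an area law: the number of rounds is at least of order $\kappa$ times the area under its speedup curve, plotted against $\log T$ and measured above a constant level. The law is tight for every speedup profile. Hence $\Theta(\kappa N\log T)$ rounds are necessary and sufficient for horizon-free linear speedup. The proof determines the optimal error of Local SGD for every sequence of periods. We also show that the horizon-free complexity of arbitrary randomized first-order methods is $\Theta(\sqrt\kappa\log T)$, so no such method can remove the logarithm.

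## 1 Introduction

We study $N$ clients that jointly solve
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_{\xi\sim\mathcal D}f(x,\xi), \tag{1}$$
where $f$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. All clients sample from $\mathcal D$ (the IID case), and the stochastic gradients have variance at most $\sigma^2$. After $T$ iterations a single client attains error $O(\frac{\sigma^2}{\mu T})$. A distributed method has *linear speedup* if it attains $O(\frac{\sigma^2}{\mu NT})$.

The number of rounds that Local SGD needs for linear speedup has been reduced several times. Stich (2019) obtained $O(\sqrt{NT})$ and Haddadpour et al. (2019) obtained $O((NT)^{1/3})$. Shen et al. (2021) obtained $O(\kappa N\log T)$ with STL-SGD, which halves the learning rate and doubles the period after each stage. Spiridonoff, Olshevsky, and Paschalidis (2021) then showed that a number of rounds independent of $T$ suffices.

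This suggests that the logarithm in STL-SGD is wasteful. However, the periods of Spiridonoff et al. are computed from the final horizon. STL-SGD is *horizon-free*: a single run has linear speedup after every sufficiently late stage, so it can be stopped or extended at will. We ask how far its communication complexity can be improved while keeping this property.

A lower bound for a single horizon cannot answer the question, because it cannot grow with $T$. Nor can such bounds simply be added over several horizons, since the same rounds might serve many of them.

**Main Contributions.** All bounds below are tight up to universal constants.

- We determine the optimal error of Local SGD for every sequence of communication periods. After a transient it is $\Theta(\frac{\sigma^2}{\mu n_T})$, where the *effective sample size* $n_T$ follows a one-line recursion. One learning rate sequence attains it at all horizons simultaneously (Theorems 1 and 2).
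- We prove the area law and its converse (Theorem 3). In particular, horizon-free Local SGD needs $\Omega(\kappa N\log T)$ rounds, so STL-SGD is optimal in $\kappa$, $N$ and $T$. The bound allows non-monotone learning rates, data-dependent periods and any weighted averaging of the iterates.
- We prove that every horizon-free first-order method with linear speedup needs $\Omega(\sqrt\kappa\log T)$ rounds (Theorem 4). Restarted accelerated mini-batch SGD matches this bound.

**Table 1.** Rounds for linear speedup on strongly convex IID problems. The first row is for the last iterate, with error $O(\frac{\kappa\sigma^2}{\mu NT})$.

| Source | Methods | Horizon-free | Rounds |
|---|---|---|---|
| Spiridonoff et al. (2021) | Local SGD | No | $O(\kappa N)$ |
| Shen et al. (2021) | Local SGD | Yes | $O(\kappa N\log T)$ |
| **Theorem 3** | **Local SGD** | **Yes** | $\Omega(\kappa N\log T)$ |
| Ghadimi and Lan (2012, 2013), see Remark 3 | Accelerated mini-batch SGD | Yes | $O(\sqrt\kappa\log T)$ |
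| **Theorem 4** | **All first-order methods** | **Yes** | $\Omega(\sqrt\kappa\log T)$ |

## 2 Related Works

**Communication schedules.** Stich and Karimireddy (2019) and Khaled, Mishchenko, and Richtárik (2020) obtain $N\,\mathrm{polylog}(T)$ rounds with a fixed period chosen from $T$. Wang and Joshi (2019) adapt the period to the observed loss. Qin, Etesami, and Uribe (2022) give upper bounds for general period sequences. If $f$ is twice continuously differentiable near its minimizer and the noise is sub-Gaussian, one final averaging is asymptotically enough (Spiridonoff et al. 2021). Our hard objective therefore has a discontinuous Hessian, which the assumptions of Shen et al. permit.

**Lower bounds for Local SGD.** Woodworth et al. (2020) and Glasgow, Yuan, and Ma (2022) show that noise biases SGD on asymmetric piecewise quadratics, and that averaging does not remove the bias. Patel et al. (2026) give recent refinements for heterogeneous convex problems. These bounds concern one horizon, a constant learning rate and a constant period. We use the same source of bias. The new ingredients are a two-dimensional objective that exposes the factor $\kappa$, an argument valid for general schedules, and the passage to many horizons through Hardy's inequality.

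**Other methods.** Geometrically growing batches give $O(\log T)$ rounds (Yu and Jin 2019). Acceleration reduces the rounds of local methods to $N^{1/3}\mathrm{polylog}(T)$ (Yuan and Ma 2020). Woodworth et al. (2021) prove single-horizon lower bounds for all methods with intermittent communication. Theorem 4 uses the tools of that line of work: a chain objective (Nesterov 2018), flat regions that hide undiscovered coordinates (Woodworth and Srebro 2016), and an oracle that reveals the next coordinate only rarely (Arjevani et al. 2023). We let the revealing probability decay along the chain, which makes one instance hard at many horizons.

## 3 Preliminaries

### Notations and Definitions

We write $z_+=\max\{z,0\}$. The minimizer of $f$ is $x^*$, the initial point is $x_0$, and $D=\|x_0-x^*\|$. Client $i$ holds $x_t^i$, and $\bar x_t=\frac1N\sum_i x_t^i$.

Communication takes place at times $t_1<t_2<\cdots$, and $t_0=0$. Round $r$ consists of the steps $t_{r-1}\le t<t_r$. Its *period* is $k_r=t_r-t_{r-1}$, which may be infinite. A run stopped at $T$ uses $R(T)=\min\{r:t_r\ge T\}$ rounds, including the one that forms the output $\hat x_T$.

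**Definition 1 (Speedup).** The speedup at horizon $T$ is the number $S(T)$ given by
$$\mathbb Ef(\hat x_T)-f(x^*)=\frac{\sigma^2}{\mu\,S(T)\,T}.$$
A method has *horizon-free linear speedup* if one run satisfies $S(T)\ge cN$ for all large $T$, where $c>0$ is a universal constant.

The proofs of the theorems are in the appendix.

### Assumptions

**Assumption 1.** $f$ is $L$-smooth and $\mu$-strongly convex, with $\kappa\ge3$.

**Assumption 2.** Each stochastic gradient uses a fresh independent sample, is unbiased, and has variance at most $\sigma^2$, where $\sigma>0$.

### Review: Local SGD with a General Schedule

> **Algorithm 1: Local SGD.** Set $x_0^i=x_0$. For $t=0,1,2,\dots$:
> 1. Client $i$ computes a stochastic gradient $g_t^i$ at $x_t^i$ and sets $x_{t+1}^i=x_t^i-\eta_tg_t^i$.
> 2. If $t+1$ is a communication time, each $x_{t+1}^i$ is replaced by $\bar x_{t+1}$.
>
> If stopped at $T$, return $\hat x_T=\sum_{t=0}^Tp_{T,t}\,\bar x_t$.

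**Definition 2 (Schedule).** A schedule consists of:

- learning rates $\eta_t\in[0,\frac1{2\mu}]$;
- output weights $p_{T,t}\ge0$ with $\sum_tp_{T,t}=1$;
- periods $k_r$.

The rates and weights may be random, independently of the samples. The period $k_r$ is chosen at time $t_{r-1}$ and may depend on everything observed up to then.

For large $\kappa$, these learning rates extend far beyond the usual stability limit $2/L$. STL-SGD$^{sc}$ is a schedule in this sense: returning a random iterate of a stage amounts to setting the remaining rates of that stage to zero. It uses $O(\kappa N)$ rounds per stage, and the stage lengths double.

## 4 Communication Complexity without a Known Horizon

### 4.1 The Optimal Error for Given Periods

Let $n_0=4\kappa N^2$. For each step $t$ of round $r$, define
$$n_{t+1}=n_t+\lambda_r,\qquad \lambda_r=\min\left\{N,\ \max\left\{1,\ \sqrt{\frac{n_{t_{r-1}}}{\kappa k_r}}\right\}\right\}. \tag{2}$$
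We call $n_T$ the effective sample size. An iteration of round $r$ draws $N$ samples, and the next two theorems show that it is worth $\lambda_r$ of them.

The hard instance is the following function of $x=(u,y)\in\mathbb R^2$, with $\beta=\sqrt{\kappa/3}$:
$$f(u,y)=\frac\mu2\Big[u^2+y^2+(\beta y-u)_+^2+(-\beta y-u)_+^2\Big]. \tag{3}$$
We take $f(x,\xi)=f(x)-\langle\xi,x\rangle$ with $\xi\sim\mathcal N(0,\frac{\sigma^2}2I)$, and $x_0=(\sigma/\mu,0)$. Between communications the noise spreads the clients along $y$. A displacement of either sign then pushes $u$ in the same direction. The instance does not depend on $N$, $T$ or the schedule.

**Theorem 1.** *Instance (3) satisfies Assumptions 1 and 2. On it, every schedule satisfies, for all $T\ge1$,*
$$\mathbb Ef(\hat x_T)-f(x^*)\ \ge\ \frac{c_0\,\sigma^2}{\mu\,\mathbb En_T},\qquad c_0=3\cdot10^{-6}.$$

**Theorem 2.** *Fix any deterministic periods. For $t$ in round $r$, set $\eta_t=\frac{2\lambda_r}{\mu n_{t+1}}$. Take $p_{T,t}\propto\lambda_rn_{t+1}$ for $t<T$, and $p_{T,T}=0$. Under Assumptions 1 and 2, whenever $n_T\ge2n_0$,*
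$$\mathbb Ef(\hat x_T)-f(x^*)\ \le\ \frac{36\sigma^2}{\mu n_T}+\frac{2\mu n_0^2D^2}{n_T^2}.$$

**Remark 1.** The rates in Theorem 2 do not depend on $T$. So once the periods are fixed, knowing the horizon improves the leading term by at most a constant factor. When $1<\lambda_r<N$, these rates satisfy $\lambda_r=\Theta(\frac1{\eta_tLk_r})$. The rule $k=\Theta(\frac1{\eta LN})$ of Shen et al. marks the point at which an iteration becomes worth all $N$ of its samples.

### 4.2 The Area Law

**Theorem 3.**

*(a) On instance (3), every schedule satisfies, for all $H\ge n_0$,*
$$\mathbb ER(H)\ \ge\ \frac\kappa4\sum_{n_0\le T\le H}\frac{\big(c_0S(T)-4\big)_+}{T}. \tag{4}$$

*(b) Let $J$ be a set of integers $j$ with $2^j\ge n_0$, and let $S_j\in[1,N]$ for $j\in J$. There is a deterministic schedule with*
$$R(H)\le1+3\kappa\sum_{j\in J,\ 2^{j-1}<H}S_j\qquad\text{for all }H.$$
*On every instance satisfying Assumptions 1 and 2, this schedule has $S(T)\ge S_j/3300$ whenever $j\in J$, $2^j\le T<2^{j+1}$ and $T\ge(\mu n_0D/\sigma)^2$.*

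**Remark 2.** Theorem 3 has the following consequences for $N$ above a universal constant.

- **Optimality of STL-SGD.** Suppose $S(T)\ge S\ge8/c_0$ for all $T\ge T_0$, where $T_0\ge n_0$ is an integer. Then (4) gives
$$\mathbb ER(H)\ge\frac{c_0}8\,\kappa S\ln\frac H{T_0}.$$
Horizon-free linear speedup therefore costs $\Theta(\kappa N\log T)$ rounds. Requiring it only at the stage ends of STL-SGD does not help, since repeating the latest output loses at most a factor 3 between them.
- **No sharing between horizons.** Consider $m$ large horizons, each at least twice the previous one. Linear speedup at all of them costs $\Theta(m\kappa N)$ rounds, the same order as $m$ separate runs. For the lower bound, repeat the output at each such horizon $T$ throughout $[T,2T)$, appending one round at the end, and apply (4).
- **Sublogarithmic communication.** If $\mathbb ER(H)=o(\log H)$, then $S(T)\le8/c_0$ outside a set of horizons of logarithmic density zero, however large $N$ is.

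### 4.3 Arbitrary First-Order Methods

We now drop the Local SGD update rule. In each iteration, each client queries a stochastic gradient oracle once. The oracle is any map $G(x,U)$ with a random seed $U$ that satisfies Assumption 2. A *method* consists of the following measurable rules, which may all use shared randomness.

- A client's query depends on all data up to the latest communication and on its own later responses.
- The time $t_r$ depends on all data up to $t_{r-1}$.
- The output $\hat x_T$ depends on the data of all clients up to $T$. It is not fed back into the run.

Since the upper bounds are dimension-free, we work in the sequence space $\ell^2$, with $x_0=0$.

**Theorem 4.** *Let $\kappa\ge516$ and $S\ge2^{15}\sqrt N$, and let $J$ be a finite nonempty set of positive integers. Suppose a method has $S(2^j)\ge S$ for all $j\in J$, on every instance satisfying Assumptions 1 and 2 with $D\le\sigma/\mu$. Then on one such instance,*
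$$\mathbb ER\big(2^{\max J}\big)\ \ge\ \frac{\sqrt\kappa\,|J|}{400}.$$

**Remark 3.**

- **Lower bound.** For large $N$, horizon-free linear speedup over this class requires $\Omega(\sqrt\kappa\log T)$ rounds. This follows by letting $J$ contain all dyadic scales between the transient and $T$.
- **Matching upper bound.** The accelerated method AC-SA of Ghadimi and Lan (2012) has the following guarantee. From a point $x$, with gradient variance $v^2$, $m$ steps give expected error at most $C(L\|x-x^*\|^2/m^2+mv^2/L)$, where $C$ is universal. Restart it in the manner of Ghadimi and Lan (2013), using $m=\lceil\sqrt{8C\kappa}\rceil$ steps and a batch of $2^s$ per client in stage $s$. The expected errors satisfy $e_s\le e_{s-1}/4+Cm\sigma^2/(LN2^s)$. After $T=\Theta(m2^s)$ iterations the error is $O(\frac{\sigma^2}{\mu NT}+\frac{\kappa e_0}{T^2})$, and $O(\sqrt\kappa\log T)$ rounds have been used.
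- **Dimension.** For methods that only move in coordinates in which they have seen a nonzero gradient, the proof works in dimension $O(\sqrt\kappa\log T)$.

## 5 Conclusion

For horizon-free Local SGD on strongly convex IID problems, the $O(\kappa N\log T)$ bound of STL-SGD can be improved by at most a constant factor. A different algorithm can replace $\kappa N$ by $\sqrt\kappa$, but no first-order method can do better or remove $\log T$.

We have not optimized the constants, so the lower bounds describe scaling and are not numerical estimates for small $N$. Data-dependent learning rates and extrapolated outputs are covered only by Theorem 4, and we do not determine their exact effect on Local SGD.

## Appendix A: Proofs for Section 4.1

The function (3) is continuously differentiable and $\mu$-strongly convex, with minimizer $0$. On each quadratic piece its Hessian is at most $\mu\,\mathrm{diag}(3,1+2\beta^2)\preceq LI$. Hence Assumptions 1 and 2 hold.

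For the lower bound we make two reductions.

First, measure points in units of $\sigma/(\sqrt2\mu)$ and learning rates in units of $1/\mu$. Since (3) is homogeneous of degree two, the dynamics become those with $\mu=1$, $L=\kappa$, noise $\mathcal N(0,I)$, $x_0=(\sqrt2,0)$ and $\eta_t\le\frac12$. If $\hat u_T$ is the first coordinate of the rescaled output, the original error satisfies
$$\mathbb Ef(\hat x_T)-f(x^*)\ge\frac{\sigma^2}{4\mu}\,\mathbb E\hat u_T^2. \tag{5}$$

Second, we may assume that the rates and output weights are deterministic. The general case follows by conditioning on them and applying Jensen's inequality to $z\mapsto1/z$.

### A.1 Some Basic Lemmas

The first lemma bounds the spread of the clients from below. Set $v_t=0$ at the first step of each round, and within the round let
$$v_{t+1}=(1-\kappa\eta_t)_+^2\,v_t+\eta_t^2. \tag{6}$$

**Lemma 1.** *On the rescaled instance, $\mathbb E|y_t^i|\ge\sqrt{2/\pi}\ \mathbb E\sqrt{v_t}$ for all $i$ and $t$.*

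*Proof.* Condition on the history up to a time $s$ at which a round starts. This history determines the length of the round. We show by induction that, throughout the round, $|y_t^i|$ stochastically dominates $|Z_t|$, where $Z_t\sim\mathcal N(0,v_t)$. The claim is trivial at $t=s$.

Since $f$ is even in $y$ and $\kappa$-smooth, $|\partial_yf(u,y)|\le\kappa|y|$. Therefore
$$|y-\eta_t\partial_yf(u,y)|\ge(1-\kappa\eta_t)_+|y|.$$
Fix $z\ge0$ and a standard Gaussian $\xi$. The function $\psi(c)=\mathbb P(|c+\eta_t\xi|>z)$ is even and nondecreasing in $|c|$. If $t+1$ belongs to the same round, then
$$\mathbb P(|y_{t+1}^i|>z)\ge\mathbb E\psi\big((1-\kappa\eta_t)_+|y_t^i|\big)\ge\mathbb E\psi\big((1-\kappa\eta_t)_+|Z_t|\big)=\mathbb P(|Z_{t+1}|>z).$$
This completes the induction, and $\mathbb E|Z_t|=\sqrt{2v_t/\pi}$.

For fixed $t$, the event that the round containing $t$ starts at $s$ is determined by the history up to $s$. Summing over $s\le t$ proves the lemma. ∎

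The second lemma limits the total learning rate that can be spent while the spread is small. Fix $\delta>0$. Call a step *quiet* if $v_t\le\delta^2$. Call a quiet step *large* if $\eta_t^2>2\delta^2$, and *small* otherwise.

**Lemma 2.** *Among the first $k$ steps of a round, at most $2+8\kappa^2\delta^2k$ are large, and*
$$\sum_{t\text{ small}}\eta_t\le2\delta\sqrt k+4\kappa\delta^2k.$$

*Proof.* Apply (6) for $k$ steps, without a reset at the end, and put $s_t=\min\{v_t,2\delta^2\}$. Using $(1-a)_+^2\ge1-2a$ and $2\kappa\eta_ts_t\le\eta_t^2/2+2\kappa^2s_t^2$, we get
$$v_{t+1}\ge s_t-2\kappa\eta_ts_t+\eta_t^2\ge s_t+\eta_t^2/2-8\kappa^2\delta^4.$$
At a quiet step we have $2\delta^2-s_t\ge\delta^2$. Hence, at every step,
$$s_{t+1}\ge s_t+\mathbf 1\{t\text{ quiet}\}\min\{\eta_t^2/2,\ \delta^2\}-8\kappa^2\delta^4.$$
Summing and using $0\le s_t\le2\delta^2$ gives
$$\sum_{t\text{ quiet}}\min\{\eta_t^2/2,\ \delta^2\}\le2\delta^2+8\kappa^2\delta^4k.$$
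Each large step contributes $\delta^2$, which proves the first claim. The small steps satisfy $\sum\eta_t^2\le4\delta^2+16\kappa^2\delta^4k$, and Cauchy–Schwarz proves the second. ∎

Call round $r$ *short* if $\lambda_r=N$, and *long* otherwise.

**Lemma 3.** *A long round of finite period satisfies*
$$n_{t_r}-n_{t_{r-1}}\ge2N\qquad\text{and}\qquad\sqrt{k_r/\kappa}\le\tfrac4{\sqrt3}\big(\sqrt{n_{t_r}}-\sqrt{n_{t_{r-1}}}\big).$$

*Proof.* Let $\Delta=n_{t_r}-n_{t_{r-1}}$. By (2), $\Delta=\max\{k_r,\sqrt{k_rn_{t_{r-1}}/\kappa}\}\ge\sqrt{n_0/\kappa}=2N$. Since $\kappa\ge3$,
$$\frac{k_rn_{t_r}}\kappa=\frac{k_rn_{t_{r-1}}}\kappa+\frac{k_r\Delta}\kappa\le\frac43\Delta^2.$$
The second claim now follows from $\Delta\le2\sqrt{n_{t_r}}\,(\sqrt{n_{t_r}}-\sqrt{n_{t_{r-1}}})$. ∎

### A.2 Proof of Theorem 1

**Step 1: a linear lower bound on the output.** For all $(u,y)$,
$$\partial_uf(u,y)=u-(\beta y-u)_+-(-\beta y-u)_+\le2u-\beta|y|.$$
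Let $Y_t=\frac1N\sum_i|y_t^i|$. Let $\bar\xi_t$ be the average of the clients' noise in the first coordinate, so the $\bar\xi_t$ are independent $\mathcal N(0,1/N)$ variables. Communication preserves the mean of the iterates, and hence
$$\bar u_{t+1}\ge(1-2\eta_t)\bar u_t+\eta_t(\beta Y_t+\bar\xi_t).$$
Since $1-2\eta_t\ge0$, we can unroll this inequality and average with the output weights:
$$\hat u_T\ge\sqrt2\,W+\sum_{t<T}w_t(\beta Y_t+\bar\xi_t), \tag{7}$$
where
$$W=\sum_{j=0}^Tp_{T,j}\prod_{\tau<j}(1-2\eta_\tau),\qquad w_t=\eta_t\sum_{j=t+1}^Tp_{T,j}\prod_{t<\tau<j}(1-2\eta_\tau).$$
These numbers are deterministic and nonnegative, and $w_t\le\eta_t$. Telescoping the products gives
$$\frac W2+\sum_{t<T}w_t=\frac12. \tag{8}$$

Let $\varepsilon=(\mathbb E\hat u_T^2)^{1/2}$. Take expectations in (7), and use Lemma 1 together with $\beta\sqrt{2/\pi}\ge0.4\sqrt\kappa$. This gives
$$W\le\varepsilon,\qquad\mathbb E\sum_{t<T}w_t\sqrt{v_t}\le\frac{2.5\,\varepsilon}{\sqrt\kappa}. \tag{9}$$
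Also by (7), $\hat u_T$ is at least the centered Gaussian $\sum_tw_t\bar\xi_t$. Comparing the second moments of the positive parts gives
$$\sum_{t<T}w_t^2\le2N\varepsilon^2. \tag{10}$$
In particular $\varepsilon>0$, by (8).

**Step 2: bounding the total weight.** Set $\delta=10\varepsilon/\sqrt\kappa$ and $\theta=\varepsilon\sqrt{\mathbb En_T}$. We show that $\theta\ge1/268$, so we may assume $\theta\le1/100$. Since $n_T\ge T$, we have $\varepsilon^2T\le\theta^2$.

Let $k_r'$ be the number of steps of round $r$ before $T$. At most one round is incomplete at $T$, and it has $k'_r\le n_T$. By Lemma 3, the number of long rounds begun before $T$ is at most $1+\frac{n_T-n_0}{2N}\le\frac{n_T}{2N}$, and
$$\sum_{r\text{ long}}\sqrt{k_r'/\kappa}\le\Big(\tfrac4{\sqrt3}+\tfrac1{\sqrt3}\Big)\sqrt{n_T}\le3\sqrt{n_T}. \tag{11}$$
Every step before $T$ belongs to at least one of three classes.

1. *Steps that are not quiet.* By (9), their expected total weight is at most $2.5\,\varepsilon/(\sqrt\kappa\,\delta)=1/4$.

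2. *Small steps of long rounds.* By $w_t\le\eta_t$, Lemma 2 and (11), their total weight is at most $60\varepsilon\sqrt{n_T}+400\varepsilon^2T$. Its expectation is at most $60\theta+400\theta^2\le64\theta$.

3. *Large steps of long rounds, and all steps of short rounds.* Call this set $E$. Each step of a short round adds $N$ to $n_T$. Lemma 2 and the count of long rounds therefore give
$$N|E|\le n_T+N\Big(\frac{n_T}N+800\kappa\varepsilon^2T\Big)\le2n_T+800\kappa N\theta^2\le3n_T,$$
where we used $\kappa N\le n_T/4$. By (10) and Cauchy–Schwarz, the weight of $E$ is at most $\varepsilon\sqrt{6n_T}$. Its expectation is at most $2.5\,\theta$.

Finally, $W\le\varepsilon\le\theta$. Thus (8) yields $\frac12\le\frac14+67\theta$, that is, $\theta\ge1/268$. The theorem follows from (5), because $1/(4\cdot268^2)>c_0$. ∎

### A.3 Proof of Theorem 2

We return to the original units. Note that $\eta_t\le\frac{2N}{\mu n_0}\le\frac1{2L}$. We combine the averaged-iterate analysis of Stich (2019) with the single-client analysis, choosing between them round by round. Define
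$$A_t=\mathbb E\|\bar x_t-x^*\|^2,\qquad B_t=\frac1N\sum_i\mathbb E\|x_t^i-x^*\|^2,$$
$$V_t=\frac1N\sum_i\mathbb E\|x_t^i-\bar x_t\|^2,\qquad F_t=\frac1N\sum_i\mathbb Ef(x_t^i)-f(x^*).$$

Assumption 1 gives, for every $x$,
$$\langle\nabla f(x),x-x^*\rangle\ge f(x)-f(x^*)+\tfrac\mu2\|x-x^*\|^2,\qquad\|\nabla f(x)\|^2\le2L\big(f(x)-f(x^*)\big).$$
Expand the squared distance after one step. Since averaging cannot increase $B_{t+1}$,
$$B_{t+1}\le(1-\mu\eta_t)B_t-\eta_tF_t+\eta_t^2\sigma^2. \tag{12}$$

Let $G_t=\frac1N\sum_i\nabla f(x_t^i)$. Then $\mathbb E\|G_t\|^2\le2LF_t$, and
$$\langle G_t,\bar x_t-x^*\rangle=\frac1N\sum_i\langle\nabla f(x_t^i),x_t^i-x^*\rangle-\frac1N\sum_i\langle\nabla f(x_t^i)-\nabla f(\bar x_t),x_t^i-\bar x_t\rangle.$$
The expectation of this expression is at least $F_t+\frac\mu2A_t-LV_t$. Consequently,
$$A_{t+1}\le(1-\mu\eta_t)A_t-\eta_tF_t+2L\eta_tV_t+\eta_t^2\sigma^2/N. \tag{13}$$
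The map $x\mapsto x-\eta_t\nabla f(x)$ is nonexpansive, and $V_t=\frac1{2N^2}\sum_{i,j}\mathbb E\|x_t^i-x_t^j\|^2$. Hence $V_{t+1}\le V_t+\eta_t^2\sigma^2$, with $V_t=0$ at communication times.

Consider a round with $\lambda_r>1$, and write $\nu=n_{t_{r-1}}$. By (2), $k_r\lambda_r\le k_r\lambda_r^2\le\nu/\kappa$. So $n_{t+1}\le2\nu$ throughout the round, and
$$2LV_t\le\frac{8Lk_r\lambda_r^2\sigma^2}{\mu^2\nu^2}\le\frac{8\sigma^2}{\mu\nu}\le\frac{16\sigma^2}{\mu n_{t+1}},\qquad\frac{\eta_t\sigma^2}N\le\frac{2\sigma^2}{\mu n_{t+1}}.$$
In a round with $\lambda_r=1$ we have $\eta_t\sigma^2=2\sigma^2/(\mu n_{t+1})$.

Let $P_t=A_t$ in rounds with $\lambda_r>1$, and $P_t=B_t$ in rounds with $\lambda_r=1$. The two quantities agree at communication times. By (12) and (13), every step satisfies
$$P_{t+1}\le(1-\mu\eta_t)P_t-\eta_tF_t+\frac{18\eta_t\sigma^2}{\mu n_{t+1}}.$$
Multiply by $\mu n_{t+1}^2/2$, use $(1-\mu\eta_t)n_{t+1}^2\le n_t^2$, and sum over $t$:
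$$\sum_{t<T}(n_{t+1}-n_t)\,n_{t+1}F_t\le\frac{\mu n_0^2D^2}2+\frac{18\sigma^2}\mu(n_T-n_0).$$
The coefficients on the left are proportional to the output weights, and their sum is at least $(n_T^2-n_0^2)/2$. By convexity,
$$\mathbb Ef(\hat x_T)-f(x^*)\le\frac{\mu n_0^2D^2}{n_T^2-n_0^2}+\frac{36\sigma^2}{\mu(n_T+n_0)}.$$
This implies the claim when $n_T\ge2n_0$. ∎

## Appendix B: Proof of Theorem 3

**Part (a).** For $t$ in round $r$, put $a_t=k_r^{-1/2}$, and let $Q_T=\sum_{t<T}a_t$. Each round contributes at most 1 to $\sum_ta_t^2$, so $\sum_{t<H}a_t^2\le R(H)$.

By (2), each step $t<T$ increases the effective sample size by at most $1+a_t\sqrt{n_T/\kappa}$. Hence
$$n_T\le n_0+T+Q_T\sqrt{n_T/\kappa}\le n_0+T+\frac{n_T}2+\frac{Q_T^2}{2\kappa}.$$
For $T\ge n_0$ this gives $n_T\le4T+Q_T^2/\kappa$. Theorem 1 states that $c_0S(T)\,T\le\mathbb En_T$. Therefore
$$\frac{(c_0S(T)-4)_+}T\le\frac1\kappa\,\mathbb E\Big[\Big(\frac{Q_T}T\Big)^2\Big]. \tag{14}$$

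Hardy's inequality (Hardy, Littlewood, and Pólya 1952, Theorem 326) states that every nonnegative sequence satisfies
$$\sum_{T=1}^H\Big(\frac1T\sum_{t<T}a_t\Big)^2\le4\sum_{t<H}a_t^2.$$
Applying it to each realization and summing (14) over $T$ proves (4).

**Part (b).** For $j\in J$, consider the block of steps $[2^{j-1},2^j)$, which has length $b=2^{j-1}$. Let $m$ be the power of two in $[\kappa S_j,2\kappa S_j)$. Since $b\ge2\kappa N^2>m$, we can split the block into $m$ rounds of period $b/m$. Make each maximal interval outside the blocks a single round. This gives the stated bound on $R(H)$. Use the rates and weights of Theorem 2.

If at least half of the rounds in block $j$ are short, then $n_{2^j}\ge Nb/2$. Otherwise Lemma 3 gives
$$\sqrt{n_{2^j}}\ge\frac m2\cdot\frac{\sqrt3}4\sqrt{\frac b{m\kappa}}.$$
In both cases $n_{2^j}\ge\frac3{64}S_jb$. So $n_T\ge\frac3{256}S_jT$ for $2^j\le T<2^{j+1}$.

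For the horizons in the statement, $n_T\ge n_0+T$ is at least both $2n_0$ and $(\mu n_0D/\sigma)^2$. Theorem 2 therefore bounds the error by $38\sigma^2/(\mu n_T)$. The claim follows from $38\cdot256/3<3300$. ∎

## Appendix C: Proof of Theorem 4

Rescale so that $\mu=\sigma=1$. Let $m$ be the largest even integer with $129m^2\le\kappa$. Then $m\ge2$ and $m\ge\sqrt\kappa/23$. Set
$$H=2^{\max J},\qquad M=m(1+\max J),\qquad q=2^{-1/(2m)},\qquad a=\frac{8}{\sqrt{mS}}.$$
By concavity of $z\mapsto1-2^{-z}$, we have $1-q\ge\frac1{4m}$. All runs below stop at $H$.

### C.1 The Instance

Indices $i_1<\dots<i_M$ will be chosen in Lemma 4. For $x\in\ell^2$, write $z_l=x_{i_l}$, and let $z_0=a$ be a constant. Define
$$b_l=(1-q)aq^l,\qquad g_l=\sum_{s=l+1}^Maq^s\le\frac{aq^l}{1-q}\le4maq^l.$$
For $0\le l<M$, let $\phi_l$ be the convex function with $\phi_l(0)=0$ and
$$\phi_l'(z)=g_l\min\{1,\ (2z/b_l-1)_+\}.$$
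Put $\Phi_l(x)=\phi_l(z_l-z_{l+1})$ and
$$f(x)=\tfrac12\|x\|^2+\sum_{l=0}^{M-1}\Phi_l(x).$$

Each $\phi_l'$ has Lipschitz constant $2g_l/b_l\le32m^2$. Thus $f$ is 1-strongly convex and smooth with constant $1+128m^2\le\kappa$.

Consider the point with $z_l=aq^l$ for all $l$ and all other coordinates zero. There $\phi_l'=g_l$, so $\partial f/\partial z_l=aq^l+g_l-g_{l-1}=0$. This point is therefore $x^*$, and $D^2\le4ma^2=256/S\le1$.

Let $\pi(x)$ be the largest $l\in\{0,\dots,M\}$ with $|z_l|>b_l/4$. The index 0 always qualifies. For $\pi(x)<l<M$ we have $z_l-z_{l+1}\le b_l/2$, and so $\nabla\Phi_l(x)=0$. With $U$ uniform on $[0,1]$ and $\pi=\pi(x)$, define
$$G(x,U)=x+\sum_{l<\pi}\nabla\Phi_l(x)+\frac{\mathbf 1\{U\le p_\pi\}}{p_\pi}\nabla\Phi_\pi(x),\qquad p_l=\min\Big\{1,\frac{2^{11}mq^{2l}}S\Big\}. \tag{15}$$
The last term is omitted if $\pi=M$.

This oracle is unbiased. Its variance is $(1/p_\pi-1)\|\nabla\Phi_\pi(x)\|^2$, which is at most 1 because $\|\nabla\Phi_l\|^2\le2g_l^2\le2^{11}mq^{2l}/S$.

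### C.2 What a Method Can Discover

Assign each client a *level*, initially 0. A client at level $l<M$ moves to level $l+1$ when the seed of its query satisfies $U\le p_l$. At a communication time, all levels are then replaced by their maximum.

**Lemma 4.** *The indices can be chosen so that the following holds with probability at least $3/4$. For all $T\le H$ and all $l$, if every client has level at most $l$ at time $T$, then $\hat x_T$ satisfies $|z_s|\le b_s/4$ for all $s>l$.*

*Proof.* Define $G^{(l)}$ by (15), with $\pi$ restricted to $\{0,\dots,l\}$ and the last term omitted when $\pi=l$. This oracle involves only $i_1,\dots,i_l$, and $G^{(M)}=G$. Let *run $l$* be the execution of the method with $G^{(l)}$. All runs use the same seeds and the same shared randomness.

Suppose $i_1,\dots,i_l$ have been chosen. The queries and outputs of runs $0,\dots,l$ are finitely many random elements of $\ell^2$, so their coordinates tend to zero almost surely. Choose $i_{l+1}$ so large that, with probability at least $1-\frac1{4M}$, all of them satisfy $|z_{l+1}|\le b_{l+1}/4$. By a union bound, with probability at least $3/4$,
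$$\text{for each } l,\text{ every query and output of run } l \text{ has } |z_s|\le b_s/4\text{ for all }s>l. \tag{16}$$

Assume (16). We claim that whenever a client has level at most $l$ in the true run, everything it has seen agrees with run $l$. We use induction on time.

Consider a query made at level $l_0$. By the induction hypothesis it is the same in all runs $l\ge l_0$. By (16) for run $l_0$, all these runs compute the same index $\pi\le l_0$. The responses therefore agree in all runs $l>l_0$. The response in run $l_0$ can differ only if $l_0<M$ and $U\le p_{l_0}$, in which case the client moves to level $l_0+1$. So queries preserve the claim.

If the level after a communication is at most $l$, then the data of all clients agree with run $l$. The next communication time is computed from these data, so it agrees as well. This proves the claim.

If all levels are at most $l$ at time $T$, the output therefore equals that of run $l$, and (16) applies. ∎

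### C.3 Counting the Rounds

Let $\tau_l$ be the first time at which some client has level $l$, with $\tau_l=\infty$ if this does not happen by time $H$. The maximum level rises by at most one per iteration. Fix $j\in J$ and let $T=2^j$.

**Level $jm$ is reached on time.** Suppose that the event of Lemma 4 holds and $\tau_{jm}>T$. Then $\hat x_T$ differs from $x^*$ by at least $aq^s/2$ in each coordinate $z_s$ with $jm<s\le(j+1)m$. By strong convexity,
$$f(\hat x_T)-f(x^*)\ge\frac m2\cdot\frac{a^2\,2^{-(j+1)}}4=\frac4{ST}.$$
By the hypothesis and Markov's inequality, an error this large has probability at most $1/4$. Hence
$$\mathbb P(\tau_{jm}\le T)\ge\tfrac12. \tag{17}$$

**Fast progress requires communication.** Consider the $m/2$ intervals $[\tau_l,\tau_{l+2})$ with $l=(j-1)m,\ (j-1)m+2,\ \dots,\ jm-2$. Call an interval *fast* if its endpoints are finite and its length is at most $w=4T/m$. If $\tau_{jm}\le T$, the lengths sum to at most $T$, so at least $m/4$ intervals are fast.

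Call a fast interval *lucky* if it contains no communication time. In a lucky interval, the client that first reaches level $l+2$ has climbed from level $l$ by itself. Two of its seeds in the $\lfloor w\rfloor$ iterations after $\tau_l$ are then at most $p_l$, and $p_l\le2^{12}m/(ST)$.

Since $\tau_l$ is a stopping time, the later seeds are independent and uniform. A given interval is therefore lucky with probability at most
$$N\,\frac{(wp_l)^2}2\le\frac N2\Big(\frac{2^{14}}S\Big)^2\le\frac18.$$
Together with (17), this shows that the expected number of these intervals that end by time $T$ and contain a communication time is at least
$$\frac12\cdot\frac m4-\frac m2\cdot\frac18=\frac m{16}.$$

The intervals are pairwise disjoint, also across different $j\in J$. Summing over $j$ gives
$$\mathbb ER(H)\ge\frac{m|J|}{16}\ge\frac{\sqrt\kappa\,|J|}{400}.\qquad∎$$
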